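# A short proof of the Jacobificator mean value theorem, with its missing compactness hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (1998) stated a mean value theorem for compact-valued mappings that admit Jacobificators along a segment and are single-valued at its ends. The original proof asserts that a certain union of compact sets is compact. We show that this assertion can fail, and that the theorem as printed is false. With the assertion taken as a hypothesis, we prove the full conclusion in a few lines by maximising the modulus of one linear functional. The hypothesis holds for upper semicontinuous compact-valued mappings, and in particular for continuous single-valued functions.

**Key words:** Set-valued mapping, Jacobificator, mean value theorem, scalarisation, counterexample

## 1 Introduction

The mean value theorem has been extended to many kinds of generalised derivative. For real-valued functions, see Studniarski (1985) on convex approximations and Jeyakumar and Luc (1999) on convexificators. Continuous vector-valued functions are treated in Jeyakumar and Luc (1998) by means of approximate Jacobians. For set-valued mappings, a metric mean value inequality is given in Ursescu (2011).

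Yang (1998) defined Dini derivatives and Jacobificators of a set-valued mapping through its continuous selections. The main result of that paper, Theorem 5.1, bounds the increment of the mapping in terms of a Jacobificator at an intermediate point. Its proof, the only one known to us, goes through set-valued optimisation. It uses the existence of an interior weak minimiser or maximiser of an auxiliary mapping $H$, optimality conditions for both kinds of point, and a calculus rule for limiting sets.

That proof infers the compactness of $\bigcup_t H(t)$ from the compactness of each $H(t)$. The inference is invalid, and Example 4.1 below satisfies every printed hypothesis while violating the conclusion. Hence the printed statement cannot be proved. We add one hypothesis, namely the compactness that the original proof asserts, and keep both the generality of the spaces and the whole conclusion.

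In this paper the corrected theorem is proved directly from the definitions. The only outside facts used are the separation theorem and the attainment of a maximum on a compact set. The auxiliary mapping and the use of two opposite directions come from Rolle's classical argument, and both appear in Yang (1998). Composing with a linear functional is also a standard device, used in the single-valued setting by Jeyakumar and Luc (1998). The simplification comes from applying the functional to all values of $H$ at once, before an extremum is chosen. No vector optimisation is then needed.

## 2 Directional derivatives

The setting and the definitions of this section and the next are those of Yang (1998). Let $X$ and $Y$ be real topological vector spaces. The space $Y$ is ordered by a closed convex cone $P\neq Y$ with $\operatorname{int}P\neq\emptyset$, and is a complete vector lattice with supremum $\operatorname{Sup}$ and infimum $\operatorname{Inf}$. A point $y$ of a set $S\subset Y$ is *minimal* if $S\cap(y-P)=\{y\}$, and *maximal* if $S\cap(y+P)=\{y\}$. A singleton is identified with its element.

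Call a continuous linear functional $\ell$ on $Y$ **positive** if $\ell>0$ on $\operatorname{int}P$. Then $\ell\ge0$ on $P$, which is the closure of $\operatorname{int}P$. Positive functionals exist because $0\notin\operatorname{int}P$. Indeed, by the separation theorem, if a nonempty open convex subset of a real topological vector space misses $0$, then some continuous linear functional is strictly positive on it. See Rudin (1991), Theorem 3.4(a).

For $F:X\to2^Y$, let $CS(F)$ be the set of continuous functions $f:X\to Y$ with $f(x)\in F(x)$ for all $x$. Throughout, $CS(F)\ne\emptyset$, so the values of $F$ are nonempty.

**Definition 2.1.** *Let $x,d\in X$ and $\mu\in F(x)$. The* **limiting set** *$Y_F^\mu(x;d)$ consists of all limits*

$$z=\lim_{i\to\infty}\frac{f(x+t_id)-\mu}{t_i},\qquad\text{where } t_i\downarrow0,\quad f\in CS(F),\quad f(x)=\mu .$$

*Its sets of minimal and of maximal elements are the* **lower and upper Dini derivatives** *$F_-^\mu(x;d)$ and $F_+^\mu(x;d)$.*

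The following is part of the printed theorem. Our proof does not invoke it, but it has to be checked in the counterexample.

**Assumption 2.1.** *Every limiting set has a minimal and a maximal element.*

## 3 Jacobificators

Let $L(X,Y)$ be the space of continuous linear maps, with a topology for which the evaluations $T\mapsto T(d)$ are continuous. For $J\subset L(X,Y)$ write $\langle J,d\rangle=\{T(d)\mid T\in J\}$.

**Definition 3.1.** *A compact convex set $J\subset L(X,Y)$ is a* **Jacobificator** *of $F$ at $x$ with respect to $\mu\in F(x)$ if, for all $d\in X$,*

$$\operatorname{Sup}\langle J,d\rangle\in F_-^\mu(x;d)+P,\qquad \operatorname{Inf}\langle J,d\rangle\in F_+^\mu(x;d)-P .$$

Both Dini derivatives are subsets of the limiting set. Thus a Jacobificator satisfies

$$\operatorname{Sup}\langle J,d\rangle\in Y_F^\mu(x;d)+P,\qquad \operatorname{Inf}\langle J,d\rangle\in Y_F^\mu(x;d)-P. \tag{1}$$

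We say that $F$ *admits a Jacobificator at $x$* if it has one with respect to each $\mu\in F(x)$. This is the sense needed in Yang's proof, where $\mu$ is not known in advance. We fix any choice of these sets and denote it by $\partial F(x,\mu)$. Yang's notation $\partial_dF(x)$ suppresses $\mu$, and a choice independent of $\mu$ is a special case of ours.

## 4 Mean value theorem

Theorem 5.1 of Yang (1998) claims conclusion (3) below from hypotheses (i) and (ii), Assumption 2.1, and the compactness of $F(x)$ for each $x\in(a,b)$. Hypothesis (iii) is the additional assertion made in its proof. (The last term of $H$ is printed there with a plus sign, a misprint, since $H(1)=0$ is required.)

**Theorem 4.1.** *Let $F:X\to2^Y$, and let $a,b\in X$ be distinct. Suppose that*

*(i) $F(a)$ and $F(b)$ are singletons;*

*(ii) $F$ admits a Jacobificator at every point of $(a,b)$;*

*(iii) the set $K=\bigcup_{0\le t\le1}H(t)$ is compact, where*

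$$H(t)=F(a+td)-F(a)-tw,\qquad d=b-a,\qquad w=F(b)-F(a).$$

*Then, for each positive functional $\ell$, there are $c\in(a,b)$ and $\mu\in F(c)$ such that $J=\partial F(c,\mu)$ satisfies*

$$\ell(\operatorname{Inf}\langle J,d\rangle)\le\ell(w)\le\ell(\operatorname{Sup}\langle J,d\rangle). \tag{2}$$

*In particular,*

$$F(b)-F(a)\notin(\operatorname{Sup}\langle J,b-a\rangle+\operatorname{int}P)\cup(\operatorname{Inf}\langle J,b-a\rangle-\operatorname{int}P). \tag{3}$$

*Proof:* Let $k\in H(\gamma)$ maximise $|\ell|$ on $K$. Since $H(0)=H(1)=\{0\}$, we have $0<\gamma<1$ unless $\ell$ vanishes on $K$, in which case we take $\gamma=1/2$ and any $k\in H(1/2)$. Put $c=a+\gamma d$ and write $k=\mu-F(a)-\gamma w$ with $\mu\in F(c)$.

For $s=\pm1$, $f\in CS(F)$ and small $t>0$, the definition of $H(\gamma+st)$ gives

$$\frac{f(c+tsd)-\mu}{t}-sw\in\frac{K-k}{t}. \tag{4}$$

The point $k$ either minimises or maximises $\ell$ on $K$. If it minimises, then $\ell\geq0$ on the right side of (4), so in the limit $\ell\ge s\ell(w)$ on $Y_F^\mu(c;sd)$. If it maximises, the inequality is reversed. By (1), the two cases give respectively

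$$\ell(\operatorname{Sup}\langle J,sd\rangle)\ge s\ell(w)\quad(s=\pm1)\qquad\text{or}\qquad \ell(\operatorname{Inf}\langle J,sd\rangle)\le s\ell(w)\quad(s=\pm1).$$

Since $\operatorname{Sup}(-S)=-\operatorname{Inf}S$, either pair of inequalities is (2). Finally, (2) implies (3) because $\ell>0$ on $\operatorname{int}P$. □

*Remark 4.1.* The proof uses no property of $J$ except (1), so minimal and maximal elements play no role in it. Hypothesis (iii) serves only to ensure that $|\ell|$ attains its maximum on $K$. For (3), it is enough that this happens for one positive $\ell$.

The first corollary replaces (iii) by a familiar condition. Recall that $F$ is *upper semicontinuous on $[a,b]$* if $\{x\in[a,b]\mid F(x)\subset V\}$ is open in $[a,b]$ for every open $V\subset Y$.

**Corollary 4.1.** *If (i) and (ii) hold and $F$ is compact-valued and upper semicontinuous on $[a,b]$, then the conclusions of Theorem 4.1 hold.*

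*Proof:* The set $K$ is a continuous image of $\Gamma=\{(t,y)\mid 0\le t\le1,\ y\in F(a+td)\}$. We recall the standard proof that $\Gamma$ is compact. Take a cover of $\Gamma$ by open subsets of $[0,1]\times Y$. For each $t$, finitely many of them cover the compact set $\{t\}\times F(a+td)$, and their union contains an open product $U\times V$ around that set. By upper semicontinuity, after shrinking $U$, the part of $\Gamma$ over $U$ lies in $U\times V$. Finitely many such $U$ cover $[0,1]$. □

For single-valued functions the printed theorem needs no correction.

**Corollary 4.2.** *Let $f:X\to Y$ be continuous and admit a Jacobificator $\partial f(x)$ at every $x\in(a,b)$. Then (3) holds with $F=f$ and $J=\partial f(c)$ for some $c\in(a,b)$. If $Y=\mathbb R$ and $P=\mathbb R_+$, then $f(b)-f(a)=T(b-a)$ for some $T\in\partial f(c)$.*

*Proof:* Here $K$ is a continuous image of $[0,1]$, so Theorem 4.1 applies. In the real case $\langle\partial f(c),d\rangle$ is a compact interval, and (3) says that it contains $w$. □

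We now show that (iii) cannot be replaced by compactness of the individual values.

**Example 4.1.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $P=\mathbb R_+^2$, $a=0$ and $b=1$. Put $p=(2,-1)$ and $e=(1,1)$, and let $Z=[0,p]\cup[p,e]$ be the broken line from $0$ to $e$ through $p$. Define

$$F(x)=\begin{cases}\{0\},&x\le0,\\ Z,&0<x<1,\\ \{e\},&x\ge1.\end{cases}$$

All values are compact, and $F(a)$ and $F(b)$ are singletons. Let $N=\mathbb R(2,-1)\cup\mathbb R(-1,2)$ be the union of the lines through $0$ parallel to the two segments of $Z$. We claim that

$$0\in Y_F^\mu(x;d)\subset N\qquad\text{for all } x,d\in\mathbb R,\ \mu\in F(x). \tag{5}$$

For the first relation, take a continuous piecewise affine selection that travels along $Z$ from $0$ to $e$ during a compact subinterval of $(0,1)$. If $0<x<1$, arrange that it pauses at $\mu$ on a neighbourhood of $x$. In every case this selection equals $\mu$ near $x$, so its difference quotients vanish for small $t$.

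For the second relation, note that every point of $Z$ close enough to $\mu$ lies in $\mu+N$. Hence, for small $t$, the difference quotients of any continuous selection through $(x,\mu)$ lie in the closed set $N$. This proves (5).

Since $N\cap(P\cup-P)=\{0\}$, it follows that $0$ is both a minimal and a maximal element of every limiting set. Thus Assumption 2.1 holds, and $J=\{0\}$ is a Jacobificator at every $x$ with respect to every $\mu\in F(x)$. All hypotheses of Theorem 5.1 of Yang (1998) are satisfied. However,

$$F(b)-F(a)=e\in\operatorname{int}P=\operatorname{Sup}\langle J,b-a\rangle+\operatorname{int}P,$$

so its conclusion fails at every $c\in(a,b)$. Here $K$ is not compact, since it contains $(1-t)e$ for $0<t<1$ but does not contain $e$.

*Remark 4.2.* Yang's Assumption 2.1 also mentions, in parentheses, the limiting sets of a single-valued function. One might read this as a further requirement on each continuous selection. The printed theorem is false under that reading too.

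Let $A$ be the set of continuous selections $g=(g_1,g_2)$ in Example 4.1 that are piecewise affine with finitely many pieces. Its cardinality is at most that of $\mathbb R$, so there is an injection $\iota$ from $A$ into the irrationals. With $X=\mathbb R^2$, $Y=\mathbb R^3$ and $P=\mathbb R^3_+$, define

$$f_g(x,u)=\big(g_1(x),\,g_2(x),\,g_1(x)+\iota(g)u^2\big),\qquad G(x,u)=\{f_g(x,u)\mid g\in A\}.$$

If $h\in CS(G)$, then $(h_3-h_1)/u^2$ is continuous and irrational-valued on each of the half-planes $u>0$ and $u<0$, and hence constant on each. So $h$ equals some $f_g$ on each half-plane, and continuity along $u=0$ forces the same $g$ on both. Thus $CS(G)=\{f_g\mid g\in A\}$.

Each $f_g$ has one-sided directional derivatives everywhere, so its limiting sets are singletons. The limiting sets of $G$ at points with $u\neq0$ are also singletons, since exactly one selection passes through each point of the graph there.

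On the line $u=0$ we have $G(x,0)=E(F(x))$, where $E(y_1,y_2)=(y_1,y_2,y_1)$. By the proof of (5), the limiting sets of $G$ on this line contain $0$ and lie in $E(N)$. Hence the stronger form of Assumption 2.1 holds, and at every point of the line $G$ has a compact value and the Jacobificator $\{0\}$. Yet $G(1,0)-G(0,0)=(1,1,1)\in\operatorname{int}P$.

## References

[1] Jeyakumar V, Luc DT (1998) Approximate Jacobian matrices for nonsmooth continuous maps and $C^1$-optimization. SIAM J. Control Optim. 36:1815–1832

[2] Jeyakumar V, Luc DT (1999) Nonsmooth calculus, minimality, and monotonicity of convexificators. J. Optim. Theory Appl. 101:599–621

[3] Rudin W (1991) Functional analysis, 2nd edn. McGraw-Hill, New York

[4] Studniarski M (1985) Mean value theorem for functions possessing first order convex approximations. Applications in optimization theory. Z. Anal. Anwendungen 4:125–132

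[5] Ursescu C (2011) A mean value inequality for multifunctions. Bull. Math. Soc. Sci. Math. Roumanie (N.S.) 54(102):193–200

[6] Yang XQ (1998) Directional derivatives for set-valued mappings and applications. Math. Meth. Oper. Res. 48:273–285
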